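# Optimal Dosage Selection Without Tail Assumptions: Minimax Regret under Realized-Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear contextual dose-finding problem in which, at every round, the realized toxicity may exceed a threshold $\tau$ with probability at most $\delta$. The known regret bound is $\tilde O((1+1/\tau)d\sqrt T)$. It requires sub-Gaussian cost noise, and its benchmark obeys a conservative surrogate of the constraint. We give a safe algorithm for i.i.d. cost noise of an arbitrary unknown law, with no condition on moments, symmetry or density. Its regret against the best safe policy that knows the whole model is

$$\tilde O\Big(\sqrt{T/\delta}+d\sqrt T\,\min\{1+\sigma/\tau,\ \delta^{-1/2}\}\Big),$$

where $\sigma$ is the unknown length of an interval carrying half of the noise mass. In particular, the regret is $\tilde O(d\sqrt{T/\delta})$ for every noise law, with only logarithmic dependence on $\tau$. For $\tau\le\min\{1,\sigma\}$, a lower bound matches this in all parameters up to one logarithmic factor. Under the original sub-Gaussian assumptions and benchmark, a simpler algorithm replaces $1/\tau$ by $\sqrt{\log(1/\delta)}$.

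## 1 Introduction

A dose that is safe on average can still harm the patient who receives it. Anonymous (n.d.) therefore proposed a contextual bandit model that constrains the realized cost. Their main theorem gives regret $\tilde O((1+1/\tau)d\sqrt T)$, where the factor $1/\tau$ is explicit in the proof. Dragazis & Pacchiano (2026) obtain the same bound with a known dose-response curve.

This result has three limitations.

1. It deteriorates as the threshold $\tau$ becomes strict.
2. It relies on sub-Gaussian tails for toxicity.
3. Both learner and benchmark replace the noise quantile by a Chernoff bound.

The third is costly even for standard Gaussian noise. With zero mean toxicity, $\tau=1$ and $\delta=0.05$, the surrogate allows doses below $0.41$, although $0.60$ is safe. Against the best safe dose, the earlier algorithm has linear regret.

Our starting point is that the cost parameter is hard to learn only when shifting the noise law hardly changes it, and then the shift hardly changes the risk either. A learner that randomizes can pay for a small error in risk by occasionally withholding treatment. That price does not involve $\tau$.

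**Contributions.**

- Theorem 5.1 gives the bound in the abstract for every noise law and for adaptively chosen contexts. If the noise happens to be Gaussian, the same algorithm has regret $\tilde O(\sqrt{T/\delta}+d\sqrt T)$, whatever the variance and threshold.
- Theorem 6.1 gives the matching lower bound. It also shows that safe learners that do not randomize their doses have linear regret.
- Theorem 7.1 removes $1/\tau$ under the earlier assumptions, where the noise need not be identically distributed.

The main tool is Lemma 4.3. Using convex programs, it produces regression error bars that are valid for every noise law and adapt to that law.

## 2 Problem Formulation

**Notation.** We write $\|x\|_A^2=x^\top Ax$ and $x_+=\max\{x,0\}$. For a law $F$, put $\bar F(z)=F((z,\infty))$. The class $\mathcal P_\sigma$ consists of all laws giving mass at least $1/2$ to some interval of length $\sigma$. Every law lies in some $\mathcal P_\sigma$, and $\gamma$-sub-Gaussian laws lie in $\mathcal P_{3\gamma}$. Constants in $O(\cdot)$ are absolute.

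At round $t\le T$ the learner sees $X_t\in\mathbb R^d$ and chooses a *plan* $\pi_t$, which is a distribution on $[0,1]$ with mean $\bar\alpha_t$. It draws a dose $\alpha_t\sim\pi_t$ and observes

$$R_t=\alpha_t(r_t+\xi_t^r),\qquad C_t=\alpha_t(m_t+\xi_t),\qquad\text{where } r_t=\langle X_t,\theta^*\rangle,\quad m_t=\langle X_t,\mu^*\rangle .$$

Let $\mathcal H_t$ contain everything up to the choice of $\pi_t$. The context may depend on the parameters and on the entire past, including past noise.

**Assumption 1 (noise).** Given $\mathcal H_t$ and $\alpha_t$, the cost noise $\xi_t$ has a fixed unknown law $F$, and $\xi_t^r$ is centered and $\gamma_r$-sub-Gaussian.

**Assumption 2 (boundedness).** $\|X_t\|,\|\theta^*\|,\|\mu^*\|\le1$. Other known bounds reduce to this by rescaling.

**Assumption 3 (parameters).** $\tau>0$, $T\ge2$ and $\delta,\delta'\in(0,1/2]$ are known.

The *risk* of dose $\alpha$ at location $m$ is $\rho_m(\alpha)=\bar F(\tau/\alpha-m)$, with $\rho_m(0)=0$. A plan $\pi$ is *feasible at $m$* if $\mathbb E_\pi\rho_m(\alpha)\le\delta$. It is then feasible at every smaller location. Feasibility of $\pi_t$ at $m_t$ means exactly that

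$$\Pr(C_t>\tau\mid\mathcal H_t)\le\delta. \tag{1}$$

An algorithm is *safe* if, with probability at least $1-\delta'$, (1) holds for all $t$.

The probability in (1) includes the draw of the dose. The earlier algorithms enforce (1) by keeping each individual dose in a surrogate set. Ours do not, and Theorem 6.1(b) shows why randomization is needed.

Let $V(m)=\sup\{\mathbb E_\pi\alpha:\pi\text{ feasible at }m\}$. Our regret is

$$\mathcal R(T)=\sum_{t=1}^T\big[(r_t)_+V(m_t)-r_t\bar\alpha_t\big].$$

For $\gamma_c$-sub-Gaussian costs, the earlier regret is

$$\mathcal R_{\mathcal C}(T)=\sum_{t=1}^T\big[(r_t)_+A(m_t)-r_t\alpha_t\big],\qquad A(m)=\frac{\tau}{\max\{\tau,m+\kappa\}},\qquad \kappa=\gamma_c\sqrt{2\log(1/\delta)}.$$

Since $A\le V$, Azuma's inequality gives $\mathcal R_{\mathcal C}(T)\le\mathcal R(T)+\sqrt{T\log(1/\delta')}$ with probability at least $1-\delta'$. Our benchmark is thus the stronger one.

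## 3 Related Work

The model is due to Anonymous (n.d.), and the closest later work is Dragazis & Pacchiano (2026). We keep their device of dividing the signals by the dose. Stage-wise constraints on mean costs were studied by Amani et al. (2019) and Pacchiano et al. (2021). The latter use randomized policies and mixing with a safe action. Saux & Maillard (2023) and Dey et al. (2026) optimize risk measures in bandits, under regularity conditions such as loss curvature or density bounds.

Our estimator is smoothed quantile regression (Koenker & Bassett, 1978; Fernandes et al., 2021). The idea that small residuals supply curvature to a Huber-type loss appears in d'Orsi et al. (2021). Our leverage weights are those of He et al. (2022), and Li & Sun (2023) use related weights for Huber regression in bandits. We add a second set of weights that lets the learner verify the curvature from data.

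Measuring difficulty by a modulus of continuity goes back to Donoho & Liu (1991). For independent samples, Compton & Valiant (2025) and Compton & Schramm (2026) study estimators that adapt to an unknown noise law. The former also compare square roots of probabilities, as we do. Xie et al. (2025) construct regression confidence intervals under noise contamination.

Lattimore (2023) showed that adaptive covariates can inflate confidence widths by $\sqrt d$. The same phenomenon underlies the factor $d$ in our lower bound.

## 4 Constraint formulation

For $w>0$, define

$$\psi(w)=\sup_m\,[V(m)-V(m+w)],\qquad \omega(w)=\sup_z\Big[\sqrt{\bar F(z)}-\sqrt{\bar F(z+w)}\Big].$$

The first quantity is the dose lost by overestimating the location by $w$. The second measures how visible such a shift is in the data. It is nondecreasing and subadditive. The regret depends on their ratio,

$$\chi=\max\Big\{1,\ \sup_{w>0}\frac{\psi(w)}{\omega(w)}\Big\}.$$

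**Lemma 4.1.** *For every $F\in\mathcal P_\sigma$, we have $\psi(w)\le w/\tau$ and $\chi\le\min\{4(1+\sigma/\tau),\,2/\sqrt\delta\}$. If $F$ is Gaussian, then $\chi=O(\sqrt{\log(1/\delta)})$.*

*Proof.* See A.1. □

### 4.1 Algorithm

Put

$$H=10T(1+1/\tau)/\delta',\qquad \Lambda=\log H,\qquad \ell=12(d+1)\Lambda,\qquad n_0=\lceil18\Lambda/\delta\rceil .$$

Let $\eta$ be the largest power of two not exceeding $\min\{1,\tau\}/T$. We use three grids:

$$\mathcal E=\{2^{-j}:j\ge0,\ 4^j\le T\},\qquad \mathcal W=\{1,\tfrac12,\tfrac14,\dots,\eta\},\qquad \mathcal Q=\{\tfrac1T,\dots,\tfrac{T-1}T\}.$$

Round $s$ is *observed* if $\alpha_s>0$. It then reveals $Y_s=C_s/\alpha_s=m_s+\xi_s$. Let $O_t$ be the set of observed rounds before $t$, and $n_t=|O_t|$. Let $\hat\theta_t$ be the ridge estimate, with regularizer $1$, from $(X_s,R_s/\alpha_s)_{s\in O_t}$. Put $\hat r_t=\langle X_t,\hat\theta_t\rangle$.

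**Probe plan.** This plan gives the dose $\tau/\max\{T\tau,\ 2+\max_{s\in O_t}Y_s\}$ with probability $p_{n_t}$, and zero otherwise. Here $\max\emptyset=-\infty$ and

$$p_n=\min\big\{1,\ \delta\max\{1,n/(9\Lambda)\}\big\}.$$

The dose is at most $1/T$, and $p_n=1$ for $n\ge n_0$.

**Weights.** Let $Z_s=(X_s,1)$. For each $\epsilon\in\mathcal E$, define recursively

$$\Sigma_t=\eta^2I+\sum_{s<t}\nu_s^2Z_sZ_s^\top,\qquad \nu_s=\mathbb 1\{\alpha_s>0\}\min\big\{1,\ \epsilon/\|Z_s\|_{\Sigma_s^{-1}}\big\},$$

$$\Sigma'_t=\eta^2I+\sum_{s<t}\nu_s'^2Z_sZ_s^\top,\qquad \nu'_s=\mathbb 1\{\nu_s=1\}\min\big\{1,\ \epsilon/\|Z_s\|_{\Sigma_s'^{-1}}\big\}.$$

Then $\nu_s'\le\nu_s$ and $\Sigma_t'\preceq\Sigma_t$. Call round $s$ *$\epsilon$-regular* if $\|Z_s\|_{\Sigma_s'^{-1}}\le\epsilon$. For all $v$ and $s\le t$,

$$\nu_s|\langle Z_s,v\rangle|\le\epsilon\|v\|_{\Sigma_t},\qquad \nu'_s|\langle Z_s,v\rangle|\le\epsilon\|v\|_{\Sigma'_t},\qquad |\langle Z_s,v\rangle|\le\epsilon\|v\|_{\Sigma'_t}\ \text{ if $s$ is $\epsilon$-regular}. \tag{2}$$

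**Lemma 4.2.** *At most $\ell/\epsilon^2$ observed rounds fail to be $\epsilon$-regular.*

*Proof.* Each such round multiplies $\det\Sigma$ or $\det\Sigma'$ by $1+\epsilon^2\ge e^{\epsilon^2/2}$. Each determinant grows in total by a factor of at most $(1+2T/\eta^2)^{d+1}\le H^{3(d+1)}$. □

Let $\epsilon_t$ be the smallest $\epsilon\in\mathcal E$ such that $\epsilon^2n_t\ge2\ell$ and $t$ is $\epsilon$-regular. Put $\epsilon_t=2$ if there is none.

**Algorithm 1.** At round $t$:

1. If $n_t<n_0$, or $\hat r_t\le0$, or $\epsilon_t=2$, use the probe plan. Otherwise continue.
2. Let $\mathcal I_t$ be the set of $\epsilon_t$-regular rounds in $O_t$, and $h_t=3\sqrt{\Lambda/|\mathcal I_t|}$. Compute $(\hat\mu_t,w_t)$ as in Section 4.2.
3. For $s\in\mathcal I_t$, set $\tilde Y_s=Y_s+\langle X_t-X_s,\hat\mu_t\rangle+2w_t$. Define
$$\hat\rho_t(\alpha)=\Big(\sqrt{\#\{s\in\mathcal I_t:\tilde Y_s>\tau/\alpha\}/|\mathcal I_t|}+h_t\Big)^2 .$$
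4. Use a plan on $(0,1]$ that maximizes $\mathbb E_\pi\alpha$ subject to $\mathbb E_\pi\hat\rho_t(\alpha)\le\delta$.

Rounding a dose up to the set $\{1\}\cup\{\tau/\tilde Y_s:\tilde Y_s>\tau\}$ leaves $\hat\rho_t$ unchanged, so step 4 is a finite linear program. The smallest dose in that set has $\hat\rho_t=h_t^2$. Lemma 4.2 gives $|\mathcal I_t|\ge n_t/2$, so

$$h_t^2\le18\Lambda/n_t\le\delta, \tag{3}$$

and the program is feasible.

### 4.2 Choice of $\hat\mu$

Fix $t$ and drop it from the matrices. Put $\epsilon=\epsilon_t$ and $\zeta=\epsilon\sqrt\ell$. Define

$$\varphi(u)=\min\{1,(1/2+u/8)_+\},\qquad \Theta=\{(\mu,z):\|\mu\|\le1,\ z\in\mathbb R\},\qquad e_s(\vartheta)=Y_s-\langle Z_s,\vartheta\rangle .$$

Note that $\varphi$ is linear on $[-4,4]$ and constant on either side. For each $w\in\mathcal W$ and each $q\in\mathcal Q$ with $q\ge\zeta^2$, solve the convex program

$$\hat\vartheta\in\arg\min_{\vartheta\in\Theta}\ \sum_{s\in O_t}\nu_s\int_0^{e_s(\vartheta)}\big(\varphi(u/w)-q\big)\,du. \tag{4}$$

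A minimizer exists because $0<q<1$. Define

$$g(\vartheta)=\sum_{s\in O_t}\nu_s\big(\varphi(e_s(\vartheta)/w)-q\big)Z_s,\qquad M(\vartheta)=\eta^2I+\sum_{s\in O_t:\ |e_s(\vartheta)|\le3w}\nu_s^2Z_sZ_s^\top .$$

Define $g'$ and $M'$ in the same way with weights $\nu'_s$. Put $\beta_q=4\zeta\sqrt q$. The pair $(q,w)$ is *accepted* if

$$M'(\hat\vartheta)\succeq9\big(\beta_q+\epsilon\|g'(\hat\vartheta)\|_{\Sigma'^{-1}}\big)\Sigma'. \tag{5}$$

Choose an accepted pair with the smallest $w$. Let $w_t=w$, and let $\hat\mu_t$ be the first $d$ coordinates of its $\hat\vartheta$. If no pair is accepted, put $(\hat\mu_t,w_t)=(0,1)$. This takes $O(T\Lambda)$ convex programs in $d+1$ variables, and as many eigenvalue computations.

From now on, $\mathcal G$ is the event defined in A.2. It has probability at least $1-\delta'$.

**Lemma 4.3.** *Let $K=4\cdot10^6$. On $\mathcal G$, whenever step 2 is reached:*

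*(a) $|\langle X_t-X_s,\hat\mu_t-\mu^*\rangle|\le2w_t$ for all $s\in\mathcal I_t$.*

*(b) Either $w_t=\eta$ or $\omega(w_t/2)<K\epsilon_t\sqrt\ell$.*

*Proof.* See A.3. □

## 5 Regret Analysis

Let $\mathcal T=\{t:n_t\ge n_0\}$. Every round in $\mathcal T$ is observed.

The regret of any round is at most $|r_t|\le1$. If exactly one of $r_t,\hat r_t$ is positive, then $|r_t|\le|r_t-\hat r_t|$. If neither is positive, the regret is at most $1/T$. Hence

$$\mathcal R(T)\le1+\underbrace{T-|\mathcal T|}_{\text{Term 1: start-up}}+\underbrace{\sum_{t\in\mathcal T}|r_t-\hat r_t|}_{\text{Term 2: learning }\theta^*}+\underbrace{\sum_{t\in\mathcal T:\ \hat r_t>0}\big(V(m_t)-\bar\alpha_t\big)_+}_{\text{Term 3: learning }\mu^*\text{ and }F}. \tag{6}$$

### 5.1 Analysis of the Regret

**Lemma 5.1.** *On $\mathcal G$, constraint (1) holds in every round.*

*Proof.* See A.4. □

**Lemma 5.2.** *On $\mathcal G$, Term 1 is $O(\Lambda\sqrt{T/\delta})$ and Term 2 is $O((1+\gamma_r)d\Lambda\sqrt T)$.*

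*Proof.* These are events (E3) and (E4) in A.2. □

**Lemma 5.3.** *On $\mathcal G$, Term 3 is $O(\sqrt{T\Lambda/\delta}+\chi d\Lambda\sqrt T)$.*

*Proof.* See A.5. □

**Theorem 5.1.** *Let $F$ be any law on $\mathbb R$. With probability at least $1-\delta'$, Algorithm 1 satisfies (1) in every round, and*

$$\mathcal R(T)=O\Big(\Lambda\Big[\sqrt{T/\delta}+(\chi+\gamma_r)\,d\sqrt T\Big]\Big),\qquad \Lambda=\log\frac{10T(1+1/\tau)}{\delta'}.$$

*Here $\chi\le\min\{4(1+\sigma/\tau),\,2/\sqrt\delta\}$ whenever $F\in\mathcal P_\sigma$, and $\chi=O(\sqrt{\log(1/\delta)})$ when $F$ is Gaussian. The algorithm is not given $F$, $\sigma$, $\chi$ or $\gamma_r$.*

*Proof.* Combine (6) with Lemmas 4.1 and 5.1–5.3. □

## 6 Lower bounds

**Theorem 6.1.** *Let $\delta,\delta'\le1/20$ and $\tau\le\min\{1,\sigma\}$. Consider any algorithm that is safe on all instances with $F\in\mathcal P_\sigma$.*

*(a) On some such instance with noiseless rewards, with probability at least $1/2$,*

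$$\mathcal R(T)\ge c\,\min\Big\{T,\ \sqrt{T/\delta}+d\sqrt T\min\{\sigma/\tau,\ \delta^{-1/2}\}\Big\},$$

*where $c>0$ is an absolute constant.*

*(b) If all its plans are point masses, then on some such instance $\mathcal R(T)\ge T/2$ with probability at least $1/2$.*

*Proof.* See Appendix B. □

In this range, for $\gamma_r=O(1)$, Theorems 5.1 and 6.1 determine the minimax regret over $\mathcal P_\sigma$ up to a factor $O(\Lambda)$. Taking $\sigma=\tau/\sqrt\delta$ shows that the minimax regret over all noise laws is $\tilde\Theta(\min\{T,d\sqrt{T/\delta}\})$.

## 7 Noise that is not identically distributed

If the law may change arbitrarily between rounds, the exact benchmark is out of reach. To see this, take $m_t=0$ and $r_t=1$. Compare zero noise with noise that vanishes except at round $t$, where it is uniform on $\{\pm2\tau\}$. The plan $\pi_t$ has the same distribution in both cases, and feasibility in the second forces $\bar\alpha_t\le1/2+\delta$. This applies to every $t$, so the expected regret under zero noise is at least $(1-\delta')(1/2-\delta)T$.

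Against the earlier benchmark, randomization still removes $1/\tau$.

**Theorem 7.1.** *In place of the common law $F$, assume that $\xi_t$ is conditionally centered and $\gamma_c$-sub-Gaussian, with $\gamma_c>0$ known. There is an algorithm that, with probability at least $1-\delta'$, satisfies (1) in every round and has*

$$\mathcal R_{\mathcal C}(T)=O\Big(\big(\gamma_r+\sqrt{\log(1/\delta)}\big)\,d\Lambda'\sqrt T\Big),\qquad \Lambda'=\log\frac{3(1+T+T/\gamma_c^2)}{\delta'}.$$

*The bound does not depend on $\tau$.*

*Proof.* See Appendix C. □

## 8 Possible extensions

A logarithmic gap remains between our bounds, and the lower bound does not cover $\tau>\min\{1,\sigma\}$. The constants are not optimized and are too large for clinical use. Like the earlier algorithms, ours uses the fact that in this model any positive dose is fully informative. Measurement noise that does not shrink with the dose would need a different exploration scheme. It would also be interesting to extend Lemma 4.3 to non-linear classes.

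## A Appendix

### A.1 Constraint formulation

Let $\pi$ be feasible at $m$. There are two ways to make it feasible at $m+w$.

*Lowering the dose.* Replace $\alpha$ by $\alpha/(1+\alpha w/\tau)$. This raises $\tau/\alpha$ by $w$ and lowers the dose by at most $w/\tau$. Hence $\psi(w)\le w/\tau$.

*Withholding the dose.* Pointwise, $\sqrt{\rho_{m+w}}\le\sqrt{\rho_m}+\omega(w)$. Minkowski's inequality gives $\mathbb E_\pi\rho_{m+w}\le(\sqrt\delta+\omega(w))^2$. Use $\pi$ with probability $(1+\omega(w)/\sqrt\delta)^{-2}$, and dose zero otherwise. This gives $\psi(w)\le2\omega(w)/\sqrt\delta$.

An interval of length $\sigma$ and mass at least $1/2$ lies in some $(z,z+Nw]$ with $N=\lfloor\sigma/w\rfloor+1$. Across the latter, $\sqrt{\bar F}$ drops by at least $1/4$. By subadditivity, $\omega(w)\ge1/(4(1+\sigma/w))$. Therefore

$$\psi(w)/\omega(w)\le4\min\{1,w/\tau\}(1+\sigma/w)\le4(1+\sigma/\tau). \tag{7}$$

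Now let $F$ be Gaussian with variance $\gamma^2>0$. Let $\bar\Phi$ be the standard normal tail and $z=\bar\Phi^{-1}(\delta)$, so $0\le z\le\sqrt{2\log(1/\delta)}$. A plan feasible at $m$ defines a randomized level-$\delta$ test of location $m$, which rejects when $\alpha Y>\tau$. The Neyman–Pearson lemma gives

$$\mathbb E_\pi\rho_{m+w}\le\bar\Phi(z-w/\gamma)\le\delta e^{(z+1)w/\gamma}.$$

The second inequality holds because the normal hazard rate is at most $z+1$ on $(-\infty,z]$. Withholding the dose now gives $\psi(w)\le(z+1)w/\gamma$. So (7) holds with $\gamma/(z+1)$ in place of $\tau$ and with $\sigma=2\gamma$. □

### A.2 The event $\mathcal G$

We define $\mathcal G$ as the intersection of four events, each failing with probability at most $\delta'/10$.

For $q\in\mathcal Q$ and $w\in\mathcal W$, fix $z_{q,w}$ with $\mathbb E\varphi((\xi-z_{q,w})/w)=q$. It exists by continuity. Let $\mathcal F$ consist of the following functions, over all $(q,w)$:

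$$\varphi((\cdot-z_{q,w})/w),\qquad \mathbb 1\{|\cdot-z_{q,w}|\le2w\},\qquad \mathbb 1\{|\cdot-z_{q,w}|\le5w\}.$$

**(E1) Weighted sums.** *For all $t$, all $\epsilon\in\mathcal E$ with $\zeta=\epsilon\sqrt\ell$, and all $f\in\mathcal F$ with $p=\mathbb Ef(\xi)\ge\zeta^2$,*

$$\epsilon\Big\|\sum_{s<t}\nu_s(f(\xi_s)-p)Z_s\Big\|_{\Sigma_t^{-1}}\le4\zeta\sqrt p,\qquad \pm\sum_{s<t}\nu_s^2(f(\xi_s)-p)Z_sZ_s^\top\preceq4\zeta\sqrt p\,\Sigma_t .$$

*The same holds with $\nu',\Sigma'$.*

*Proof.* Let $c_s(v)$ be $\nu_s\langle Z_s,v\rangle/\epsilon$ clipped to $[-1,1]$. It is determined by $\mathcal H_s$ and $\alpha_s$. Put $x=\zeta/\sqrt p\le1$. We have $\operatorname{Var}f(\xi)\le p$, and $e^y\le1+y+y^2$ for $|y|\le1$. So for fixed $v$, fixed $i\in\{1,2\}$ and either sign,

$$\exp\Big(\pm x\sum_{s<t}c_s(v)^i(f(\xi_s)-p)-x^2p\sum_{s<t}c_s(v)^2\Big)$$

is a supermartingale. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

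Take a $1/(3T^2)$-net of the ball of radius $1/\eta$, of size at most $H^{3(d+1)}$. There are at most $24T^2/\eta\le H^3$ choices of weights, function, exponent and sign. The total failure probability is at most $H^{3(d+1)+3}e^{-\ell}\le1/H$.

Now let $\|v\|_{\Sigma_t}=1$. Then $\|v\|\le1/\eta$, no clipping occurs for $s<t$ by (2), and $\sum_{s<t}c_s(v)^2\le\epsilon^{-2}$. Since $\epsilon\ge T^{-1/2}$, the nearest net point $v'$ satisfies $\sum_s|c_s(v)^i-c_s(v')^i|\le1$ for $i=1,2$. Thus

$$\Big|\sum_{s<t}c_s(v)^i(f(\xi_s)-p)\Big|\le1+xp(\epsilon^{-2}+1)+\frac\ell x\le\frac{2xp}{\epsilon^2}+\frac{2\ell}x=\frac{4\zeta\sqrt p}{\epsilon^2}.$$

The cases $i=1$ and $i=2$ are the two claims. The primed case is identical. □

**(E2) Empirical tails.** *Consider the noises of all observed rounds, or of the observed $\epsilon$-regular rounds for any $\epsilon\in\mathcal E$. For every $n$, the empirical tail $\bar F_n$ of the first $n$ of them satisfies*

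$$\sup_z\Big|\sqrt{\bar F_n(z)}-\sqrt{\bar F(z)}\Big|\le3\sqrt{\Lambda/n}.$$

*Proof.* Each round is selected before its noise is drawn. So each sequence, padded to length $T$ with independent copies, is i.i.d. Represent it by uniform variables $U_j$, so that the $j$th term exceeds $z$ exactly when $U_j<\bar F(z)$.

Let $\hat u$ be the fraction of $U_1,\dots,U_n$ below $u$. Chernoff's bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ give

$$\Pr\big(|\sqrt{\hat u}-\sqrt u|>\sqrt{3\Lambda/n}\big)\le2H^{-3}.$$

A union bound over $\sqrt u\in\{0,1/T,\dots,1\}$, over $n$ and over the sequences costs at most $8T^3/H^3\le\delta'/10$. Monotonicity extends the bound to all $u$ with an extra $1/T\le\sqrt{\Lambda/n}$. □

**(E3) Start-up.** *$T-|\mathcal T|=O(\Lambda\sqrt{T/\delta})$.*

*Proof.* The claim is trivial if $\delta\le1/T$, so assume $\log(2/\delta)\le\Lambda$. The time $T_0$ to collect $n_0$ observations is a sum of independent geometric variables with parameters $p_n\ge\delta$, for $0\le n<n_0$. It is stochastically dominated by $n_0+\sum_nE_n/p_n$, where the $E_n$ are independent standard exponentials.

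Since $\mathbb Ee^{\delta E_n/(2p_n)}\le e^{\delta/p_n}$, with probability at least $1-e^{-\Lambda}$,

$$T_0\le n_0+2\sum_{n<n_0}p_n^{-1}+2\Lambda/\delta=O\big(\Lambda\log(2/\delta)/\delta\big).$$

Finally, $\min\{T,T_0\}\le\sqrt{TT_0}$. □

For the last event we use a known result.

**Theorem A.1** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). *Consider ridge regression with regularizer $\lambda$, predictable covariates $\|x_t\|\le1$, a parameter $\|\theta\|\le1$, and conditionally $\gamma$-sub-Gaussian noise. Let $B_t=\lambda I+\sum_{s<t}x_sx_s^\top$. With probability at least $1-e^{-y}$, for all $t\le T$,*

$$\|\hat\theta_t-\theta\|_{B_t}\le\sqrt\lambda+\gamma\sqrt{d\log(1+T/\lambda)+2y}.$$

*Moreover, $\sum_{t\le T}\min\{1,\|x_t\|^2_{B_t^{-1}}\}\le2d\log(1+T/\lambda)$.*

**(E4) Rewards.** *$\sum_{t\in\mathcal T}|r_t-\hat r_t|=O((1+\gamma_r)d\Lambda\sqrt T)$.*

*Proof.* Apply Theorem A.1 with $x_t=X_t\mathbb 1\{\alpha_t>0\}$, $\lambda=1$ and $y=\Lambda$. Then use Cauchy–Schwarz. □

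### A.3 Analyzing the estimate of $\mu^*$

We prove Lemma 4.3. Work on $\mathcal G$, and recall that round $t$ is $\epsilon$-regular. For a pair $(q,w)$ with $q\ge\zeta^2$, put $\vartheta^*=(\mu^*,z_{q,w})$. Then $e_s(\vartheta^*)=\xi_s-z_{q,w}$, and (E1) gives

$$\epsilon\|g(\vartheta^*)\|_{\Sigma^{-1}}\le\beta_q,\qquad \epsilon\|g'(\vartheta^*)\|_{\Sigma'^{-1}}\le\beta_q. \tag{8}$$

**Lemma A.2.** *Let $\vartheta_0,\vartheta_1\in\Theta$, $\Delta=\vartheta_1-\vartheta_0$ and $\beta\ge\beta_q$. Suppose that*

$$\langle g(\vartheta_0)-g(\vartheta_1),\Delta\rangle\le(\beta/\epsilon)\|\Delta\|_\Sigma\qquad\text{and}\qquad M(\vartheta_0)\succeq9\beta\Sigma .$$

*Then $\|\Delta\|_\Sigma\le w/\epsilon$. The same holds with $g',M',\Sigma'$.*

*Proof.* Suppose not. Take $v=c\Delta$ with $0<c<1$ and $\|v\|_\Sigma=w/\epsilon$. Put $a_s=\langle Z_s,v\rangle$ and $e_s=e_s(\vartheta_0)$.

By (2), $\nu_s|a_s|\le w$ and $|\langle Z_t,v\rangle|\le w\le1$. The first $d$ coordinates of $v$ have norm at most $2$, so its last coordinate is at most $3$ in absolute value. Hence $\|v\|^2\le13$.

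The function

$$k_s(x)=a_s\big[\varphi(e_s/w)-\varphi((e_s-xa_s)/w)\big]$$

is nonnegative and nondecreasing for $x\ge0$. If $|e_s|\le3w$, then at $x=\nu_s$ both arguments lie in $[-4,4]$. For such $s$, we get $k_s(1/c)\ge k_s(\nu_s)=\nu_sa_s^2/(8w)$. Therefore

$$\frac{\beta w}{\epsilon^2}\ge\langle g(\vartheta_0)-g(\vartheta_1),v\rangle=\sum_s\nu_sk_s(1/c)\ge\frac1{8w}\Big(\frac{9\beta w^2}{\epsilon^2}-13\eta^2\Big).$$

As $\eta\le w$, this forces $\beta\le13\epsilon^2$. But $\beta\ge4\zeta^2=4\ell\epsilon^2>13\epsilon^2$, a contradiction. The primed case is identical. □

**Proof of (a).** If no pair is accepted, the claim follows from Assumption 2. Otherwise, apply the primed Lemma A.2 with

$$\vartheta_0=\hat\vartheta,\qquad \vartheta_1=\vartheta^*,\qquad \beta=\beta_q+\epsilon\|g'(\hat\vartheta)\|_{\Sigma'^{-1}}.$$

Its hypotheses follow from (8) and (5). So $\|\hat\vartheta-\vartheta^*\|_{\Sigma'}\le w/\epsilon$. By (2), $|\langle Z_s,\hat\vartheta-\vartheta^*\rangle|\le w$ for $s\in\mathcal I_t\cup\{t\}$. Taking the difference between rounds $t$ and $s$ cancels the intercept and proves (a).

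**Proof of (b).** It suffices to show that every $w\in\mathcal W$ with $\omega:=\omega(w)\ge K\zeta$ belongs to an accepted pair.

*Step 1: choosing $q$.* Pick $z_0$ with $\sqrt{\bar F(z_0)}-\sqrt{\bar F(z_0+w)}\ge\omega/2$. Put $a=\sqrt{\bar F(z_0)}\ge\omega/2$. The interval $J=(z_0,z_0+w]$ has $F(J)\ge a\omega/2\ge\omega^2/4$.

The nonincreasing function $N(z)=\mathbb E\varphi((\xi-z)/w)$ satisfies

$$N(z_0)-N(z_0+w)\ge F(J)/8\ge\omega^2/32>1/T.$$

So some $q\in\mathcal Q$ lies strictly between these two values of $N$. Then $z:=z_{q,w}\in(z_0,z_0+w)$. Also $q\ge\frac38F(J)\ge\zeta^2$, so the algorithm tries the pair $(q,w)$.

Let $p=\Pr(|\xi-z|\le2w)$ and $p'=\Pr(|\xi-z|\le5w)$. Then $p'\ge p\ge a\omega/2$. Subadditivity gives $\sqrt{\bar F(z_0-5w)}\le a+5\omega\le11a$. Hence $q\le121a^2$, and

$$\beta_q\le44a\zeta\le88p/K,\qquad p'\le\bar F(z_0-5w)-\bar F(z_0+6w)\le11\omega\cdot22a\le484p. \tag{9}$$

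Since $p\ge K^2\zeta^2/4$, we have $4\zeta\sqrt p\le p/2$ and $4\zeta\sqrt{p'}\le p'/2$. Thus (E1) gives

$$\eta^2I+\sum_{|\xi_s-z|\le2w}\nu_s^2Z_sZ_s^\top\succeq\frac p2\Sigma,\qquad\text{and likewise with }\nu',\Sigma', \tag{10}$$

$$\sum_{|\xi_s-z|\le5w}\nu_s'^2Z_sZ_s^\top\preceq726\,p\,\Sigma'. \tag{11}$$

*Step 2: the fit is accurate.* Let $\Delta=\hat\vartheta-\vartheta^*$ and $a_s=\langle Z_s,\Delta\rangle$. The gradient of the objective in (4) is $-g$, so optimality gives $\langle g(\hat\vartheta),\Delta\rangle\ge0$. With (8), this yields

$$\langle g(\vartheta^*)-g(\hat\vartheta),\Delta\rangle\le(\beta_q/\epsilon)\|\Delta\|_\Sigma. \tag{12}$$

By (9) and (10), $M(\vartheta^*)\succeq9\beta_q\Sigma$. Lemma A.2 gives $\|\Delta\|_\Sigma\le w/\epsilon$.

If $\nu_s'>0$, then $\nu_s=1$, so $|a_s|\le w$ by (2). This is the purpose of the second set of weights. For such $s$, the condition $|\xi_s-z|\le2w$ implies $|e_s(\hat\vartheta)|\le3w$. So (10) gives

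$$M'(\hat\vartheta)\succeq\tfrac p2\Sigma'. \tag{13}$$

*Step 3: the test passes.* Let $\phi_s=\varphi(e_s(\vartheta^*)/w)-\varphi(e_s(\hat\vartheta)/w)$. Since $\varphi$ is nondecreasing and $\frac18$-Lipschitz, $\phi_s^2\le a_s\phi_s/(8w)$. By (12),

$$\sum_{s:\ \nu'_s>0}\phi_s^2\le\frac1{8w}\sum_s\nu_sa_s\phi_s\le\frac{\beta_q}{8\epsilon^2}.$$

For $\nu'_s>0$, we have $\phi_s=0$ unless $|\xi_s-z|\le5w$. Cauchy–Schwarz with (11), followed by (9), gives

$$\epsilon\|g'(\vartheta^*)-g'(\hat\vartheta)\|_{\Sigma'^{-1}}=\epsilon\sup_{\|v\|_{\Sigma'}=1}\sum_s\nu'_s\phi_s\langle Z_s,v\rangle\le\sqrt{726\,p\,\beta_q/8}\le\frac{90p}{\sqrt K}.$$

By (8) and (9), the coefficient of $\Sigma'$ in (5) is therefore at most $9(176/K+90/\sqrt K)p<p/2$. By (13), the pair is accepted. □

### A.4 Safety

Consider the probe plan. Its positive dose $\alpha$ has $\tau/\alpha-m_t\ge\max_{s\in O_t}\xi_s$. The empirical tail vanishes at that maximum, so by (E2) the risk of the dose is at most $\min\{1,9\Lambda/n_t\}$. Multiplying by $p_{n_t}$ gives at most $\delta$.

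For the plan of step 4, Lemma 4.3(a) gives $m_t+\xi_s\le\tilde Y_s\le m_t+\xi_s+4w_t$ for all $s\in\mathcal I_t$. By (E2), for every $\alpha\in(0,1]$,

$$\rho_{m_t}(\alpha)\le\hat\rho_t(\alpha)\le\Big(\sqrt{\rho_{m_t+4w_t}(\alpha)}+2h_t\Big)^2. \tag{14}$$

The left inequality shows that the plan is feasible at $m_t$. □

### A.5 Analyzing the cost of learning $\mu^*$ and $F$

Suppose step 4 is reached. Put $x=h_t/\sqrt\delta$, which is at most $1$ by (3). Let $\alpha_0$ be a positive dose with $\hat\rho_t(\alpha_0)=h_t^2$.

Take any plan feasible at $m_t+4w_t$, and move its mass at zero to $\alpha_0$. By (14) and Minkowski's inequality, the resulting plan has $\mathbb E\hat\rho_t\le\delta(1+2x)^2$. Use it with probability

$$\frac{1-x^2}{(1+2x)^2}\ge1-5x,$$

and use $\alpha_0$ otherwise. This mixture satisfies the constraint of step 4. Hence $\bar\alpha_t\ge V(m_t+4w_t)-5x$.

If $w_t=\eta$, then $\psi(4w_t)\le4/T$ by Lemma 4.1. Otherwise, subadditivity and Lemma 4.3(b) give $\psi(4w_t)\le8\chi\,\omega(w_t/2)\le8K\chi\epsilon_t\sqrt\ell$. Using (3),

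$$V(m_t)-\bar\alpha_t\le\frac4T+8K\chi\epsilon_t\sqrt\ell+5\sqrt{\frac{18\Lambda}{n_t\delta}}. \tag{15}$$

This also holds, trivially, when $\epsilon_t=2$.

For $t\in\mathcal T$ the $n_t$ are distinct positive integers. So the last term of (15) sums to $O(\sqrt{T\Lambda/\delta})$.

It remains to sum the $\epsilon_t$. Let $\epsilon\le1$ be a power of two. If $t\in\mathcal T$ and $\epsilon_t\ge2\epsilon$, then one of the following holds:

- $n_t<2\ell/\epsilon^2$;
- $\epsilon\in\mathcal E$ and $t$ is not $\epsilon$-regular.

By Lemma 4.2 there are at most $3\ell/\epsilon^2$ such rounds. So the $j$th largest $\epsilon_t$ is at most $\sqrt{12\ell/j}$, and $\sum_{t\in\mathcal T}\epsilon_t\le7\sqrt{\ell T}$. The middle term of (15) therefore sums to $O(\chi\ell\sqrt T)=O(\chi d\Lambda\sqrt T)$. □

## B Lower bounds

Put $\chi_0=\min\{\sigma/\tau,\delta^{-1/2}\}$. We prove lower bounds of order $\min\{T,\sqrt{T/\delta}\}$ and $\min\{T,\chi_0d\sqrt T\}$. The larger of the two gives Theorem 6.1(a).

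### B.1 The cost of an unknown law

Let $X_t=\theta^*$ be a fixed unit vector, and let $\mu^*=0$. Put $\varepsilon=\min\{1,1/(4\sqrt{T\delta})\}$. Let $F_0$ and $F_1$ be supported on $\{0,2\tau\}$, with masses $\delta$ and $(1+\varepsilon)\delta$ at $2\tau$. Both lie in $\mathcal P_\sigma$.

We have $\mathrm{KL}(F_1\|F_0)\le\delta\varepsilon^2/(1-\delta)$. By Pinsker's inequality, the two $T$-round experiments are within total variation $1/5$. So under $F_0$, with probability at least $3/4$, all plans are feasible for $F_1$.

Such a plan has $\Pr(\alpha>1/2)\le1/(1+\varepsilon)$, so its mean is at most $1-\varepsilon/4$. If it is a point mass, its mean is at most $1/2$. Under $F_0$ we have $V(0)=1$. This gives $\mathcal R(T)\ge\varepsilon T/4$, and it also proves part (b).

### B.2 The cost of an unknown $\mu^*$

Since $\chi_0\le\delta^{-1/2}$, B.1 covers bounded $d$. We may therefore assume $k=d-1\ge160000$.

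**The noise.** Let

$$F=8\delta\,\mathcal N(3\tau,\tau^2/16)+(1-8\delta)\,\mathcal N(-b,\sigma^2/16).$$

Choose $b$ so large that the second Gaussian is positive with probability at most $\delta/2$. The interval $[-b-\sigma/2,-b+\sigma/2]$ has mass at least $0.6\cdot0.95$, so $F\in\mathcal P_\sigma$.

Let $\sigma_j$ be the standard deviation of the component drawn in round $j$. Then $\mathcal J:=\mathbb E\sigma_j^{-2}\le144/(\tau\chi_0)^2$.

**The slope of $V$.** We claim that

$$V(m)-V(m+u)\ge\frac u{125\tau}\qquad\text{for }|m|\le\tau/4,\quad 0<u\le\tau/4. \tag{16}$$

At location $m+u$, the dose $2/9$ has risk at most $8\delta\bar\Phi(4)+\delta/2\le\delta$. So $V(m+u)$ is a supremum over feasible plans of mean at least $2/9$. Every dose above $1/2$ has risk at least $8\delta\bar\Phi(-2)\ge7.8\delta$. Hence each such plan has $\Pr(\alpha>1/2)\le0.13$, and so $\mathbb E[\alpha\mathbb 1\{\alpha\le1/2\}]\ge0.09$.

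Replace each dose $\alpha\le1/2$ by $\alpha/(1-\alpha u/\tau)$. The new plan is feasible at $m$. Its mean is larger by at least

$$(u/\tau)\,\mathbb E[\alpha^2\mathbb 1\{\alpha\le1/2\}]\ge0.09^2u/\tau,$$

which proves (16).

**The base experiment.** Put

$$\varsigma=\min\Big\{\sqrt{k/(T\mathcal J)},\ \tau/(40\sqrt k)\Big\},\qquad u=\varsigma\sqrt k/40 .$$

Draw $v\sim\mathcal N(0,\varsigma^2I_k)$. Let the $U_t$ be i.i.d. uniform on the unit sphere of $\mathbb R^k$, and set

$$X_t=(1,U_t)/\sqrt2,\qquad \theta^*=(1,0,\dots,0),\qquad \mu^*=(0,\sqrt2v).$$

Then $r_t=1/\sqrt2$ and $m_t=\langle U_t,v\rangle$. By Markov's inequality, $\|v\|\le\tau/4$ with probability at least $0.99$. Each such $v$ gives a valid instance.

Let $\mathcal D_t$ be generated by $(U_j,\sigma_j,m_j+\xi_j)_{j<t}$ and the learner's random seed. Given $\mathcal D_t$, we have $v\sim\mathcal N(\hat v_t,\Gamma_t)$, where

$$\Gamma_t^{-1}=\varsigma^{-2}I+\sum_{j<t}\sigma_j^{-2}U_jU_j^\top .$$

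Let $E_t$ be the event that $\pi_t$ is feasible at $\langle U_t,\hat v_t\rangle+2u$. It is determined by $\mathcal D_t$ and $U_t$.

**Changing one context.** Fix $t$. Alter round $t$ alone by setting

$$U_t=G/\|G\|,\qquad G=\Gamma_t^{-1/2}(v-\hat v_t).$$

For each fixed $v$ this is an admissible context strategy. Averaged over $v$, the vector $G$ is standard Gaussian and independent of $\mathcal D_t$. So $U_t$ is still uniform and independent of $\mathcal D_t$, and $E_t$ has the same probability in both experiments.

In the altered experiment, Jensen's inequality gives

$$\langle U_t,v-\hat v_t\rangle=\|G\|\,U_t^\top\Gamma_t^{1/2}U_t\ge\|G\|\,\big(U_t^\top\Gamma_t^{-1}U_t\big)^{-1/2}.$$

We have $\mathbb E[U_t^\top\Gamma_t^{-1}U_t]=\varsigma^{-2}+(t-1)\mathcal J/k\le2\varsigma^{-2}$. By the inequalities of Markov and Chebyshev, with probability at least $0.98$ both $U_t^\top\Gamma_t^{-1}U_t\le200\varsigma^{-2}$ and $\|G\|^2\ge k/2$ hold. In that case $m_t\ge\langle U_t,\hat v_t\rangle+2u$, so feasibility at $m_t$ implies $E_t$. Safety therefore gives

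$$\Pr(E_t)\ge1-0.02-0.01-\delta'\ge0.92 .$$

**Regret in the base experiment.** Here $\langle U_t,v-\hat v_t\rangle$ is centered with variance at most $\varsigma^2$. It exceeds $u$ with probability at most $1600/k\le0.01$. So each $\pi_t$ is feasible at $m_t+u$ with probability at least $0.91$. By Markov's inequality, with probability at least $0.82$ this holds in at least half of the rounds.

With probability at least $0.76$, we also have $\|v\|\le\tau/4$ and (1) in all rounds. Then no round has negative regret, and (16) gives

$$\mathcal R(T)\ge\frac T2\cdot\frac u{125\sqrt2\,\tau},\qquad \frac u\tau\ge\min\Big\{\frac{k\chi_0}{480\sqrt T},\ \frac1{1600}\Big\}.$$

By averaging, some fixed $v$ with $\|v\|\le\tau/4$ has this regret with probability at least $0.76$. □

## C Noise that is not identically distributed

**The algorithm.** All doses will be positive, so every round is observed. Compute $\hat r_t$ as before. Let $\hat m_t$ be the ridge prediction of $m_t$ with regularizer $\gamma_c^2$ and matrix $B_t$. Put

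$$w_t=\gamma_c\big(1+\sqrt{(d+2)\Lambda'}\big)\|X_t\|_{B_t^{-1}},\qquad y_t=(1-1/T)\,e^{-2\kappa w_t/\gamma_c^2},$$

$$\alpha_0=\min\Big\{\frac1T,\ \frac\tau{1+\gamma_c\sqrt{2\log(T/\delta)}}\Big\}.$$

If $\hat r_t\le0$, give $\alpha_0$. Otherwise give $A(\hat m_t-w_t)$ with probability $y_t$, and $\alpha_0$ with the remaining probability.

By Theorem A.1, $|m_t-\hat m_t|\le w_t$ for all $t$ with probability at least $1-\delta'/3$. We work on this event.

**Safety.** By the sub-Gaussian tail bound, $\alpha_0$ has conditional risk at most $\delta/T$. The dose $A(\hat m_t-w_t)$ violates the threshold only if $\xi_t>\kappa-2w_t$. Its conditional risk is therefore at most

$$\exp\Big(-\frac{(\kappa-2w_t)_+^2}{2\gamma_c^2}\Big)\le\delta\,e^{2\kappa w_t/\gamma_c^2}.$$

The plan thus has risk at most $(1-1/T)\delta+\delta/T=\delta$.

**Regret.** Since $A$ is nonincreasing, $A(\hat m_t-w_t)\ge A(m_t)$. So when $\hat r_t>0$,

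$$A(m_t)-\bar\alpha_t\le1-y_t\le\frac1T+2\sqrt{2\log(1/\delta)}\,\big(1+\sqrt{(d+2)\Lambda'}\big)\min\big\{1,\|X_t\|_{B_t^{-1}}\big\}.$$

By Theorem A.1 and Cauchy–Schwarz, these terms sum to $O(\sqrt{\log(1/\delta)}\,d\Lambda'\sqrt T)$.

The case analysis behind (6) applies with $A$ in place of $V$. It adds $1+\sum_t|r_t-\hat r_t|$, which is $O((1+\gamma_r)d\Lambda'\sqrt T)$ with probability at least $1-\delta'/3$, as in (E4). Finally, by Azuma's inequality, replacing $\bar\alpha_t$ by $\alpha_t$ adds at most $\sqrt{T\Lambda'}$ with probability at least $1-\delta'/3$. This proves Theorem 7.1. □
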